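# A fourth moment theorem for Gaussian kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been proposed to read the intrinsic dimension of a dataset from the eigenvalues of a quickly decaying kernel matrix, on the assumption that the data are locally uniform on a manifold. We ask whether the eigenvalues can certify this assumption, and we show that two of their moments suffice. For $n$ independent points from any distribution on a Hilbert space, the expected spectral distribution of a Gaussian kernel matrix has kurtosis at least $4-O(1/n)$. At bandwidths of order $n^{-1/D}$, for any real $D>0$, the limiting variance gives a lower bound for the fourth moment. If this bound is attained, then $D$ is an integer and the distribution resembles Lebesgue measure on a $D$-plane around most points at each small scale. The whole spectrum then converges to that of the $D$-dimensional cube. In finite dimensions, this flatness is equivalent to convergence of the eigenvalue quantiles to those of the cube. We also find the exact condition on the rate of convergence that forces the data onto a rectifiable set.

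## 1. Introduction

### Background

The eigenvalues of a kernel matrix carry information about the distribution of the points that formed it. For a fixed kernel, they converge after normalization to those of an integral operator [12]. If instead the kernel is narrowed so that each point keeps a bounded number of effective neighbors, the matrix has high numerical rank and its eigenvalue distribution has a nontrivial limit. For uniform points in a $D$-dimensional cube, this limit was studied by Mézard, Parisi and Zee [16]. Bordenave [2] proved its existence for compactly supported kernels by counting closed walks.

Lepilov [13] uses such walk counts to estimate eigenvalue quantiles from small subsamples, rescaled by a random factor that depends on $D$. He observes that the estimates deteriorate when the wrong $D$ is used, and proposes the best-fitting value as a notion of intrinsic dimension. This proposal, like the limit theorems, starts from data that are assumed to be locally uniform in $D$ dimensions.

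We ask the converse question. Suppose that nothing is known about a distribution except that its kernel matrices have the spectrum of the $D$-dimensional cube. Must it be locally uniform and flat? How many traces need to be compared? The formulas for the traces make sense for every real $D$, so can a fractal match them with a noninteger $D$?

To our knowledge, existing results do not answer these questions. The test of the manifold hypothesis in [8] fits manifolds to the points and makes no use of eigenvalues. Nearest-neighbor estimators [6, 14] measure the mass of small balls. In $\mathbb R^N$ this is strong information: if $\mu(B(x,r))/r^D$ has a positive finite limit almost everywhere, then $D$ is an integer by Marstrand [15], and $\mu$ is rectifiable by Preiss [19]. For the role of Gaussian averages in that theory, see also [4, 18]. However, these hypotheses concern almost every point separately, whereas a trace is one average over all points. Both theorems also fail in infinite dimensions (Example 2).

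The closest rigidity theorem we know is that of Carron and Tewodrose [3]. They show that a complete metric measure space whose heat kernel is exactly the $D$-dimensional Gaussian must be $\mathbb R^D$, and they prove stability under pointwise bounds on the heat kernel. In our problem, neither a semigroup nor any pointwise bound is given.

### Our contribution

We show that the cube is extremal for the fourth trace, and we describe the distributions that attain the extreme. The results are as follows.

1. Gaussian kernel matrices obey a kurtosis inequality for every distribution, bandwidth and sample size (Corollary 1).
2. Matching the second and fourth central moments of the spectrum forces integer dimension, local flatness and the entire limiting spectrum. This holds uniformly in the ambient dimension, which may be infinite (Theorem 1).
3. In $\mathbb R^N$, the eigenvalue quantiles converge to those of the cube if and only if the distribution is locally flat (Theorem 2).
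4. If the errors $e_n$ in the two moments satisfy $\sum e_n/n<\infty$, then the distribution is Hausdorff measure on a rectifiable set (Theorem 3). No weaker monotone bound on the errors has this consequence (Example 3).

The main observation is that Euler's quadrilateral identity turns the fourth trace into a squared norm. Its excess over the value for the cube controls the maximum mean discrepancy, in the sense of [10], between the data and the midpoints of nearby pairs of data. The limits of rescaled data therefore have convex support.

Rescaling arguments of this kind go back to [15, 19]. The form of the result, in which two low-order counts force all the others, recalls the four-cycle criterion for quasirandom graphs [5] and the fourth moment theorem on Wiener chaos [17].

Section 2 contains the statements and proofs. Section 3 works out three examples, and Section 4 lists the questions that remain.

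Our notation is as follows. Let $\mu$ be a Borel probability measure on a real separable Hilbert space $H$, and let $X_n$ consist of $n$ independent samples from $\mu$. Fix real numbers $D,\rho>0$ and set
$$\kappa_h(x,y)=e^{-\pi|x-y|^2/h^2},\qquad h_n=(\rho/n)^{1/D},\qquad A_n=\kappa_{h_n}(X_n,X_n).$$
Let $\nu_n$ be the expected empirical spectral distribution of $A_n$. It has mean 1 and central moments $M_k(n)=\mathbb E\operatorname{tr}(A_n-I)^k/n$. We put
$$m_2=2^{-D/2}\rho,\qquad m_4=2^{-D}\rho(1+\rho)^2,\qquad e_n=|M_2(n)-m_2|+|M_4(n)-m_4|.$$
For integer $D$, we will see that $m_2$ and $m_4$ are the limiting moments for $U[0,1]^D$. Finally, $\omega_D=\pi^{D/2}/\Gamma(1+D/2)$, $\mathcal L_P$ is Lebesgue measure on a plane $P$, and $\mathcal H^D$ is Hausdorff measure, normalized to agree with $\mathcal L_P$ on $D$-planes.

## 2. Theoretical results

We first make local flatness precise. For a measure $\xi$ on $H$, define its smoothed density and its rescaling about $x$ by
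$$f_h^\xi(z)=h^{-D}\int\kappa_h(z,y)\,d\xi(y),\qquad \xi_{x,h}(E)=h^{-D}\xi(x+hE).$$
We drop the superscript when the measure is clear. Note that $f_s^{\xi_{x,h}}(w)=f^\xi_{sh}(x+hw)$.

For a measure $\zeta$, write $\hat\zeta=e^{-\pi|w|^2}\zeta$ and
$$\alpha(\zeta)=\inf_P\ \sup\Big\{\int\phi\,d(\hat\zeta-\hat{\mathcal L}_P):\ |\phi|\le1,\ \operatorname{Lip}\phi\le1\Big\}.$$
The infimum is over the $D$-dimensional linear subspaces of $H$, and it is infinite if there are none. We call $\mu$ **$D$-flat** if $\alpha(\mu_{x,h})\to0$ in $\mu$-measure as $h\to0$. The plane may depend on both $x$ and $h$. The unit cube is $D$-flat, and so is the uniform distribution on any compact $D$-dimensional $C^1$ submanifold of unit volume.

### 2.1. The fourth trace as a square

Since $\kappa_h$ is positive definite, the form
$$\langle\sigma,\sigma'\rangle_h=h^{-D}\iint\kappa_h\,d\sigma\,d\sigma'=\int f_h^\sigma\,d\sigma'$$
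is positive semidefinite on finite signed measures. We write $\|\cdot\|_h$ for its seminorm. Given $\xi$, define its **midpoint measure** $\eta_h$ to be the image of $(2h)^{-D}\kappa_{2h}(x,y)\,d\xi(x)\,d\xi(y)$ under $(x,y)\mapsto(x+y)/2$.

A closed walk of length four without loops visits two, three or four vertices. With $K_{ij}=\kappa_{2h}(x_i,x_j)$, and with every variable integrated against $\xi$, the corresponding weights are
$$W_2=\int K_{12}^4,\qquad W_3=\int K_{12}^2K_{13}^2,\qquad W_4=\int K_{12}K_{23}K_{34}K_{41}.$$
These three numbers are the entries of a Gram matrix.

**Proposition 1.** *For every $\sigma$-finite measure $\xi$,*
$$f_h^{\eta_h}=\big(f^\xi_{\sqrt2h}\big)^2\quad\text{on }H.\tag{1}$$
*If $\xi$ is finite, then*
$$W_2=h^D\|\xi\|_h^2,\qquad W_3=h^D(2h)^D\langle\xi,\eta_h\rangle_h,\qquad W_4=h^D(2h)^{2D}\|\eta_h\|_h^2.\tag{2}$$

*Proof.* The parallelogram law gives
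$$\kappa_h\big(z,\tfrac{x+y}2\big)\,\kappa_{2h}(x,y)=\kappa_{\sqrt2h}(z,x)\,\kappa_{\sqrt2h}(z,y).$$
Integrating in $x$ and $y$ proves (1), and integrating also in $z$ gives the formula for $W_3$. The formula for $W_2$ holds because $\kappa_{2h}^4=\kappa_h$. The formula for $W_4$ follows from Euler's identity
$$\sum_{i\in\mathbb Z/4\mathbb Z}|x_i-x_{i+1}|^2=|x_1-x_3|^2+|x_2-x_4|^2+4\Big|\frac{x_1+x_3}2-\frac{x_2+x_4}2\Big|^2.\qquad\square$$

Now let $\xi=\mu|_F$ for a Borel set $F$, and let $A^F$ be the principal submatrix of $\kappa_{2h}(X_n,X_n)$ indexed by the points in $F$. Counting walks gives
$$\tfrac1n\mathbb E\operatorname{tr}(A^F-I)^4=(n-1)\big[W_2+2(n-2)W_3+(n-2)(n-3)W_4\big].\tag{3}$$

**Corollary 1.** *For every $\mu$, every bandwidth and every $n\ge3$, the Gaussian kernel matrix $A$ satisfies*
$$\tfrac1n\mathbb E\operatorname{tr}(A-I)^4\ \ge\ 4\,\frac{n-3}{n-1}\Big(\tfrac1n\mathbb E\operatorname{tr}(A-I)^2\Big)^2.$$

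*Proof.* By (2), $W_3^2\le W_2W_4$, so $W_2+(n-3)^2W_4\ge2(n-3)W_3$. Hence (3) with $F=H$ is at least $4(n-1)(n-3)W_3$. By Jensen's inequality, $W_3\ge(\int K_{12}^2)^2$, and $\frac1n\mathbb E\operatorname{tr}(A-I)^2=(n-1)\int K_{12}^2$. $\square$

The constant 4 is optimal, since $m_4/m_2^2=4$ when $\rho=1$. The corollary also covers the exponential and Cauchy kernels, which become Gaussian after an embedding into Hilbert space [20].

To study equality, define
$$b(h)=\|\xi\|_h^2,\qquad S(h)=\|\xi+\rho\eta_h\|_h^2,\qquad \delta(h)=\|\eta_h-\xi\|_h^2,\qquad V(h)=\int(f_h-1)^2d\xi.$$
The first two quantities can be read from the spectrum. Indeed, put $M_k^F(n)=\mathbb E\operatorname{tr}(A_n^F-I)^k/n$. Then $M_2^F(n)=(1-1/n)\,m_2\,b(h_n/\sqrt2)$, and (2) and (3) give $M_4^F(n)=(1+O(1/n))\,2^{-D}\rho\,S(h_n/2)$.

Each $W_l$ is nondecreasing in $h$, and hence so are $h^{3D}b(h)$ and $h^{3D}S(h)$. For $n\ge4$ and $h_{n+1}\le r\le h_n$, we obtain
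$$\begin{aligned}(1-\tfrac Cn)M_2^F(n+1)&\le m_2\,b(r/\sqrt2)\le(1+\tfrac Cn)M_2^F(n),\\ (1-\tfrac Cn)M_4^F(n+1)&\le2^{-D}\rho\,S(r/2)\le(1+\tfrac Cn)M_4^F(n),\end{aligned}\tag{4}$$
where $C$ is an absolute constant.

The other two quantities measure the failure of midpoint invariance and of uniformity. Expanding the squares and using (1), we have
$$S(h)=\rho^2\delta(h)+2\rho(1+\rho)\langle\xi,\eta_h\rangle_h+(1-\rho^2)b(h),$$
$$\langle\xi,\eta_h\rangle_h=V(\sqrt2h)+2b(\sqrt2h)-\xi(H).$$
Therefore, with an implied constant depending only on $\rho$,
$$\begin{aligned}\rho^2\delta(h)+2\rho(1+\rho)V(\sqrt2h)={}&S(h)-(1+\rho)^2\\&+O\big(|b(h)-1|+|b(\sqrt2h)-1|+|\xi(H)-1|\big).\end{aligned}\tag{5}$$
Both terms on the left are nonnegative, so the two traces control each of them.

### 2.2. From midpoints to flatness

We first convert the global quantity $\delta$ into pointwise information. For a finite measure $\xi$, set
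$$G_h=\{x:f_{3h}(x)\le2\},\qquad \Delta_h(x)=\sup_{|z-x|\le h}\big|f_{\sqrt2h}(z)^2-f_h(z)\big|,\qquad c_0=2\cdot3^D.$$

**Proposition 2.** *The following hold.*

*(a) We have $f_h^{\xi|_{G_h}}\le c_0$ on all of $H$. Hence $\int_{G_h}f_h^\sigma\,d\xi\le c_0\,\sigma(H)$ for every finite measure $\sigma$.*

*(b) We have $\int_{G_h}\Delta_h^2\,d\xi\le e^{4\pi}c_0\,\delta(h)$.*

*Proof.* We may assume that the closed set $G=G_h$ is nonempty. Given $y$, choose $x_0\in G$ with $|x_0-y|\le2\operatorname{dist}(y,G)$. For $x\in G$ we have $|x-x_0|\le3|x-y|$, so $\kappa_h(x,y)\le\kappa_{3h}(x,x_0)$. Integrating in $x$ gives the first claim of (a), and Fubini's theorem gives the second.

For (b), let $g=f_{\sqrt2h}^2-f_h$, which equals $f_h^{\eta_h-\xi}$ by (1). Take any measurable map $z$ with $|z(x)-x|\le h$. Put $\psi(x)=g(z(x))$, and let $\sigma$ be the image of $\psi\,\xi|_G$ under $z$. Then
$$\int_G\psi^2d\xi=\langle\sigma,\eta_h-\xi\rangle_h\le\|\sigma\|_h\,\delta(h)^{1/2}.$$
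Since $|x-y|^2\le2|z(x)-z(y)|^2+8h^2$, we have $\kappa_h(z(x),z(y))\le e^{4\pi}\kappa_{3h}(x,y)$. Together with $2|\psi(x)\psi(y)|\le\psi(x)^2+\psi(y)^2$, this gives $\|\sigma\|_h^2\le e^{4\pi}c_0\int_G\psi^2d\xi$. Thus (b) holds with $\psi$ in place of $\Delta_h$.

To finish, let $(v_i)$ be dense in $B(0,h)$, choose $z(x)$ to maximize $|g|$ among $x+v_1,\dots,x+v_k$, and let $k\to\infty$. $\square$

Part (a) shows that deleting a small set does not affect flatness. If $\xi=\mu|_F$, then each of $\alpha(\mu_{x,h})$ and $\alpha(\xi_{x,h})$ is at most the other plus $f_h^{\mu-\xi}(x)$. Consider any sequence of pairs $(F,h)$ along which $\mu(F^c)\to0$ and $\xi\{f^\xi_{3h}>2\}\to0$. By (a), $f_h^{\mu-\xi}\to0$ in measure, so
$$\alpha(\mu_{x,h})\to0\text{ in measure}\iff\alpha(\xi_{x,h})\to0\text{ in measure}.\tag{6}$$

We will use two further standard facts. The first is a diagonal principle. If countably many sequences of functions tend to zero in measure, then each tends to zero uniformly outside a common sequence of sets of vanishing measure.

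The second is the continuity theorem for Laplace transforms [9, XIII.1], applied to squared distances. For any measures $\zeta_j$ and points $w_j$, it gives
$$f_s^{\zeta_j}(w_j)\to1\text{ for all rational }s>0\ \implies\ \zeta_j(B(w_j,r))\to\omega_Dr^D\text{ for all }r>0.\tag{7}$$

The next proposition is the geometric step.

**Proposition 3.** *Let $\zeta_j$ be finite measures on $H$, and write $f_{j,s}=f_s^{\zeta_j}$. Suppose that*

*(i) $f_{j,s}(0)\to1$ for every rational $s>0$;*

*(ii) $\int\min(1,|f_{j,s}-1|)\,d\hat\zeta_j\to0$ for every rational $s>0$;*

*(iii) $\sup_{|z|\le s_j}|f_{j,\sqrt2s_j}(z)^2-f_{j,s_j}(z)|\to0$ for some $s_j\in[1/8,1/2]$.*

*Then $D$ is an integer and $\alpha(\zeta_j)\to0$.*

*Proof.* It suffices to prove the conclusion along a subsequence of any given subsequence.

*Step 1: compactness up to rotation.* By (i), the bounds
$$\zeta_j(B(0,R))\le e^{\pi R^2}f_{j,1}(0),\qquad \hat\zeta_j\{|w|>R\}\le2^De^{-3\pi R^2/4}f_{j,2}(0)$$
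are uniform in $j$. By (ii), the diagonal principle and (7), there are sets $E_j$ with $\hat\zeta_j(E_j^c)\to0$ and the following property. For each $r>0$ and all large $j$, every $w\in E_j$ has $\zeta_j(B(w,r))\ge\omega_Dr^D/2$.

Thus separated subsets of $E_j\cap B(0,R)$ have bounded size. Taking maximal ones, we find for each $i$ numbers $N_i,R_i$ such that all but $2^{-i}$ of the mass of $\hat\zeta_j$ lies within $2^{-i}$ of some $N_i$ points of $B(0,R_i)$. After enlarging $N_i$ and $R_i$, this holds for every $j$.

For each $j$, list these points in the order $i=1,2,\dots$, inserting after the $i$th group the $i$th term of a dense sequence in $H$. Gram–Schmidt turns the list into an orthonormal basis. Apply to $\zeta_j$ the orthogonal map that takes this basis to a fixed one. This changes neither the hypotheses nor the conclusion.

The $i$th group now lies in a bounded finite-dimensional set $Y_i$ that does not depend on $j$. The set $\bigcap_{i\ge i_0}\{w:\operatorname{dist}(w,Y_i)\le2^{-i}\}$ is compact and misses at most $2^{1-i_0}$ of the mass of each $\hat\zeta_j$. By Prokhorov's theorem, we may assume that $\hat\zeta_j$ converges weakly, and so in bounded Lipschitz norm, to a probability measure $\hat\zeta$. We may also assume that $s_j\to s_*$. Put $\zeta=e^{\pi|w|^2}\hat\zeta$ and $Z=\operatorname{supp}\zeta$.

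*Step 2: the limit is uniform and has convex support.* The functions $w\mapsto\kappa_s(z,w)e^{\pi|w|^2}$ are uniformly bounded and Lipschitz when $z$ ranges over a bounded set and $s$ over a compact subset of $(0,1)$. Hence $f_{j,s}(z)\to f_s^\zeta(z)$ uniformly on such sets. By (ii), $f^\zeta_s=1$ on $Z$ for all rational $s<1$. Uniqueness of Laplace transforms gives
$$\zeta(B(w,r))=\omega_Dr^D\qquad(w\in Z,\ r>0).\tag{8}$$

Let $\eta$ be the midpoint measure of $\zeta$ at scale $s_*$. By (iii) and (1), $f_{s_*}^\eta=f_{s_*}^\zeta$ near the origin. In other words, the finite measures $e^{-\pi|w|^2/s_*^2}\eta$ and $e^{-\pi|w|^2/s_*^2}\zeta$ have the same moment generating function near the origin. Their one-dimensional marginals agree, so $\eta=\zeta$. The support of $\eta$ contains the midpoint of any two points of $Z$. Since $Z$ is closed, it is convex.

*Step 3: identification of the limit.* A $d$-dimensional simplex in $Z$ contains the centers of $cr^{-d}$ disjoint balls of radius $r$. Letting $r\to0$ in (8) shows that $d\le D$. Hence the affine hull $P$ of $Z$ has a finite dimension $d\le D$. On the other hand, for $w\in Z$, the set $Z\cap B(w,1)$ is covered by $O(r^{-d})$ balls of radius $r$ centered in $Z$, and (8) gives $D\le d$. So $D=d$ is an integer.

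By (8) and Lebesgue differentiation, $\zeta=\mathcal L_P|_Z$. Applying (8) with large $r$ then shows that $Z=P$. Finally, $1=\hat\zeta(H)=e^{-\pi\operatorname{dist}(0,P)^2}$, so $P$ passes through the origin. $\square$

**Corollary 2.** *Let $\xi_j$ be measures with $1\ge\xi_j(H)\to1$, and let $r_j>0$. Suppose that $\delta(sr_j)+V(sr_j)\to0$ for every rational $s>0$, where $\delta$ and $V$ are computed from $\xi_j$. Then $D$ is an integer, and $\alpha((\xi_j)_{x,r_j})\to0$ in $\xi_j$-measure.*

*Proof.* Take $\zeta_j=(\xi_j)_{x,r_j}$ and regard the errors in (i)–(iii) as functions of $x$. The error in (i) tends to zero in measure because $V(sr_j)\to0$. In particular, $\xi_j(G_{sr_j}^c)\to0$ for rational $s$.

The error in (ii) is $f_{r_j}^\sigma(x)$, where $\sigma=\min(1,|f_{sr_j}-1|)\,\xi_j$ has mass at most $V(sr_j)^{1/2}$. The error in (iii), with $s_j=1/2$, is $\Delta_{r_j/2}(x)$. Both tend to zero in measure by Proposition 2.

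By the diagonal principle, there are sets $E_j$ with $\xi_j(E_j)\to1$ such that (i)–(iii) hold for every choice of centers $x_j\in E_j$. Proposition 3 applies to every such choice. $\square$

### 2.3. Two traces determine the spectrum

We next extend the walk computation of [2, 13] from the cube to all flat distributions.

A closed walk of length $k$, with loops allowed, determines a partition $\Gamma$ of $\mathbb Z/k\mathbb Z$ by grouping the times at which the same vertex is visited. We regard $\Gamma$ as a connected multigraph with $k$ edges whose vertices are its $l$ blocks. Let $\tau(\Gamma)$ be its number of spanning trees. With $w_1=0$, set
$$q(w)=\sum_{\text{edges }ij}|w_i-w_j|^2,\qquad t_\Gamma(\zeta)=\int e^{-\pi q(w)}\,d\zeta(w_2)\cdots d\zeta(w_l).$$
By the matrix-tree theorem, $t_\Gamma(\mathcal L_P)=\tau(\Gamma)^{-D/2}$ for a $D$-dimensional subspace $P$. For $\xi=\mu|_F$, we have
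$$\tfrac1n\mathbb E\operatorname{tr}(A_n^F)^k=\sum_\Gamma\big(1+O(\tfrac1n)\big)\rho^{l-1}\!\int t_\Gamma(\xi_{x,h_n})\,d\xi(x),\qquad t_\Gamma(\xi_{x,h})\le\big(\sup f_h^\xi\big)^{l-1}.\tag{9}$$
The bound follows by keeping only the edges of a spanning tree. The same formula holds for $A_n^F-I$, with the sum restricted to loopless $\Gamma$.

Let $\nu_n^F$ be the expected spectral distribution of $A_n^F$ after padding it with zeros to size $n$. Cauchy interlacing gives
$$0\le\nu_n(t,\infty)-\nu_n^F(t,\infty)\le\mu(F^c)\qquad\text{for all }t.\tag{10}$$

**Proposition 4.** *Let $D$ be an integer. There is a unique probability measure $\nu_{D,\rho}$ whose $k$th moment is $\sum_\Gamma\rho^{l-1}\tau(\Gamma)^{-D/2}$ for every $k\ge1$. It has mean 1, variance $m_2$ and fourth central moment $m_4$. If $\mu$ is $D$-flat, then $\nu_n\to\nu_{D,\rho}$ weakly.*

*Proof.* Let $\mu$ be $D$-flat. Testing with $\phi=\pm1$ shows that $f_h^\mu\to1$ in measure. Take $h=h_n$, $F=\{f_{3h}^\mu\le2\}$ and $\xi=\mu|_F$. Then $\mu(F^c)\to0$, and $f_h^\xi\le c_0$ by Proposition 2(a). By (6), $\alpha(\xi_{x,Rh})\to0$ in measure for each fixed $R$.

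Every vertex of $\Gamma$ is joined to the first by a path with fewer than $l$ edges, so $\sum_i|w_i|^2\le l^2q(w)$. For $R=2l$, the integrand in
$$t_\Gamma(\xi_{x,h})=R^{D(l-1)}\int e^{-\pi(R^2q(w)-\sum_i|w_i|^2)}\prod_{i=2}^ld\widehat{\xi_{x,Rh}}(w_i)$$
is therefore bounded and Lipschitz. Replacing the factors one at a time by $\hat{\mathcal L}_P$ shows that $t_\Gamma(\xi_{x,h})\to\tau(\Gamma)^{-D/2}$ in measure.

By (9) and bounded convergence, the moments of $\nu_n^F$ have the stated limits. These are at most $(1+\rho)^kk!$, so they determine a unique law, to which $\nu_n^F$ converges. By (10), so does $\nu_n$.

For the cube we have $F=H$, so the moments of $\nu_n$ themselves converge. The loopless walk of length two has $\tau=2$. The four loopless walks of length four have $l=2,3,3,4$, and each has $\tau=4$. This gives $m_2$ and $m_4$. $\square$

We can now state the main result. Its hypothesis $M_2(n)\to m_2$ only asks that the variance have a positive finite limit. Indeed, if the variance tends to $v$ at bandwidths $cn^{-1/D}$, we may take $\rho=2^{D/2}v$ and dilate $\mu$.

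**Theorem 1.** *Let $D,\rho>0$ be real, and let $\mu$ be any probability measure on $H$.*

*(a) If $M_2(n)\to m_2$, then $\liminf M_4(n)\ge m_4$.*

*(b) If also $M_4(n)\to m_4$, then $D$ is an integer, $\mu$ is $D$-flat, and $\nu_n\to\nu_{D,\rho}$.*

*(c) For every $\theta>0$ there is a number $K$, independent of $\mu$, with the following property. If $n\ge K^2$ and $e_{n'}\le1/K$ for all $n'\in[n/K,Kn]$, then $D$ is an integer and $\mu\{x:\alpha(\mu_{x,h_n})>\theta\}\le\theta$.*

*Proof.* For (a), the first line of (4) gives $b(h)\to1$ as $h\to0$. Then (5) gives $\liminf S(h)\ge(1+\rho)^2$, and the second line of (4) gives the claim.

If (c) fails, there is a counterexample $(\mu_j,n_j)$ for each $K=j$. Put $r_j=h_{n_j}$. For fixed $s>0$, the scale $sr_j$ lies in $[h_{n'+1},h_{n'}]$ for some $n'\sim s^{-D}n_j$. By (4), $b(sr_j)\to1$ and $S(sr_j)\to(1+\rho)^2$ for every $s>0$. By (5), $\delta(sr_j)+V(sr_j)\to0$. This contradicts Corollary 2.

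Part (b) follows from the same argument, with $\mu_j=\mu$ and an arbitrary sequence $r_j\to0$, together with Proposition 4. $\square$

Taking $H=\ell^2$ in (c) gives one value of $K$ for all ambient dimensions. For noninteger $D$, it shows that $\limsup e_n\ge c(D,\rho)>0$ for every distribution. Thus a noninteger dimension cannot be matched even approximately.

### 2.4. Matching quantiles

The comparison in [13] is between eigenvalue quantiles. Convergence of quantiles, at the continuity points of the limiting quantile function, is the same as weak convergence of $\nu_n$. It need not imply convergence of traces, since a small dense region can dominate them. In finite dimensions we can remove such regions and obtain an exact characterization.

**Theorem 2.** *Let $H=\mathbb R^N$, and suppose that $\nu_n$ converges weakly to a law $\nu$ with mean 1 and variance $m_2$. Then the fourth central moment of $\nu$ is at least $m_4$, with equality if and only if $D$ is an integer and $\mu$ is $D$-flat. In particular, for integer $D$ and any $\mu$ on $\mathbb R^N$,*
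$$\nu_n\to\nu_{D,\rho}\iff\mu\text{ is }D\text{-flat}.$$

*Proof.* Proposition 4 covers the case that $\mu$ is flat. For the remaining claims, we may assume that the fourth central moment $m$ of $\nu$ is finite.

Partition $\mathbb R^N$ into grid cubes $Q$ of side $r$. Let $F$ be the union of those with $\mu(Q)\le Tr^D$, and put $\xi=\mu|_F$. We will let $r\to0$ and then $T\to\infty$.

We first show that $u_T=\limsup_{r\to0}\mu(F^c)$ tends to zero. Take $n=\lfloor\rho r^{-D}\rfloor$, so that $h_n\ge r$. Entries of $A_n$ between points of the same cube are then at least $c=e^{-\pi N}$. Let $n_Q$ be the number of points in $Q$. The normalized indicator vectors of the occupied cubes are orthonormal, so convexity gives $\operatorname{tr}(A_n-tI)_+\ge\sum_Q(cn_Q-t)_+$ for $t>0$.

Taking expectations with $t=c\rho T/4$, we get, for small $r$,
$$\int(\lambda-t)_+\,d\nu_n(\lambda)\ge\sum_Q\big(c\mu(Q)-t/n\big)_+\ge\tfrac c2\,\mu(F^c).$$
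The left side tends to $\int(\lambda-t)_+d\nu$, because $\nu_n$ and $\nu$ have the same mean. Hence $u_T\to0$.

Now let $n$ vary with $r$ in any way that keeps $h_n/r$ between two positive constants. Then $f^\xi_{h_n}=O(T)$ everywhere. By (9), the fifth moments of $\nu_n^F$ are bounded for fixed $T$. So (10) and dominated convergence give, for $1\le k\le4$,
$$\limsup_{r\to0}\Big|\int\lambda^kd\nu_n^F-\int\lambda^kd\nu\Big|\le\int_0^\infty kt^{k-1}\min\{u_T,\nu(t,\infty)\}\,dt.$$
The right side tends to zero as $T\to\infty$. For $k=2,4$ we have $M_k^F(n)=\int(\lambda-1)^kd\nu_n^F-\mu(F^c)$. By (4), in the iterated limit,
$$\xi(H)\to1,\qquad b(sr)\to1,\qquad S(sr)\to2^Dm/\rho\qquad\text{for every }s>0.$$
Now (5) shows that $m\ge m_4$.

If $m=m_4$, then (5) also shows that $\delta(sr)+V(sr)\to0$. Given any $r_j\to0$, choose $T_j\to\infty$ so slowly that this holds for all rational $s$ and that $\xi(H)\to1$. By Corollary 2 and (6), $D$ is an integer and $\alpha(\mu_{x,r_j})\to0$ in measure. $\square$

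### 2.5. Rates of convergence and rectifiability

Flatness allows the exceptional set to change with the scale. A rate of convergence rules this out. Recall that a set is *$D$-rectifiable* if countably many Lipschitz images of subsets of $\mathbb R^D$ cover it up to an $\mathcal H^D$-null set.

We use two results about a Borel subset $E$ of a complete metric space, where $D$ is an integer and $\mathcal H^D(E)<\infty$.

- **Bate** [1, Theorem 1.2]. Suppose that, at almost every point of $E$, the lower $D$-density is positive and every tangent of $\mathcal H^D|_E$ is supported on an isometric copy of $\mathbb R^D$. Then $E$ is $D$-rectifiable. Here a tangent is a limit of normalized rescalings, as pointed metric measure spaces.
- **Kirchheim** [11]. If $E$ is $D$-rectifiable, then $\mathcal H^D(E\cap B(x,r))\sim\omega_Dr^D$ as $r\to0$, at almost every $x\in E$.

**Theorem 3.** *Let $\mu$ be any probability measure on $H$. If $\sum_ne_n/n<\infty$, then $D$ is an integer and $\mu=\mathcal H^D|_E$ for a $D$-rectifiable set $E$.*

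*Proof.* Since $\log(h_n/h_{n+1})\le1/(Dn)$, (4) and (5) give
$$\int_0^1\big(\delta(h)+V(h)\big)\frac{dh}h<\infty.\tag{11}$$
We check the hypotheses of Proposition 3 for $\zeta_j=\mu_{x,r_j}$, at $\mu$-almost every $x$ and for every sequence $r_j\to0$.

By (11), $\int_0^1(f_h(x)-1)^2\,dh/h<\infty$ almost everywhere. Since $h^Df_h(x)$ is nondecreasing, a deviation of $f_h(x)$ from 1 of a given size persists, at half that size, over an interval of fixed logarithmic length. Hence $E=\{x:f_h(x)\to1\}$ has full measure, and (i) holds there. By (7),
$$\mu(B(x,r))\sim\omega_Dr^D\qquad(x\in E).\tag{12}$$
In particular, $\mu$ is asymptotically doubling, so the Lebesgue differentiation theorem holds for it; see [1, Theorem 2.10 and its proof].

By Egorov's theorem, $f_h\to1$ uniformly on sets $F\subseteq E$ of measure arbitrarily close to 1. At a density point $x\in F$, we have $\mu(B(x,r)\setminus F)=o(r^D)$. Dominated convergence then gives
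$$f_r^{\mu|_{F^c}}(x)=\int_0^\infty2\pi t\,e^{-\pi t^2}\,r^{-D}\mu(B(x,rt)\setminus F)\,dt\to0.$$
With the uniform convergence on $F$, this proves (ii).

By (11), there are $t_i\in[2^{-i-1},2^{-i}]$ with $\sum_i\delta(t_i)<\infty$. By Proposition 2(b), $\sum_i\mathbf 1_{G_{t_i}}\Delta_{t_i}^2<\infty$ almost everywhere. Each $x\in E$ lies in $G_{t_i}$ for large $i$, so $\Delta_{t_i}(x)\to0$ almost everywhere. Every small $r$ has $t_i/r\in[1/8,1/2]$ for some $i$, which proves (iii).

Thus $D$ is an integer and $\alpha(\mu_{x,r})\to0$ almost everywhere. By (12) and the density comparison theorem [7, 2.10.19], $\mathcal H^D|_E=g\mu$ with $2^{-D}\le g\le1$. At almost every point, which we may take to be a Lebesgue point of $g$, the set $E$ has density $g(x)>0$. At such a point, the rescalings of $\mathcal H^D|_E$ converge after rotation to $g(x)$ times Lebesgue measure on a $D$-plane. Bate's theorem shows that $E$ is rectifiable, and Kirchheim's theorem then gives $g=1$. $\square$

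In $\mathbb R^N$, one could instead finish from (12) with the theorems of Marstrand and Preiss. In Hilbert space (12) is not enough, and the midpoint term is essential, as Example 2 shows.

## 3. Examples

The first two examples show what the fourth moment detects once the variance has been matched.

**Example 1 (nonuniform density).** Let $\mu$ have a bounded density $p$ on $\mathbb R^D$, dilated so that $\int p^2=1$. At Lebesgue points, $t_\Gamma(\mu_{x,h})\to p(x)^{l-1}\tau(\Gamma)^{-D/2}$. By (9),
$$M_2(n)\to m_2,\qquad M_4(n)\to2^{-D}\rho\int p^2(1+\rho p)^2.$$
By Jensen's inequality, the second limit exceeds $m_4$ unless $p$ is the indicator function of a set of unit volume.

**Example 2 (a curve with the ball volumes of a plane).** Let $H=L^2[0,1]$, and let $\mu$ be the law of $x(t)=\sqrt{2/\pi}\,\mathbf 1_{[0,t]}$ for $t\sim U[0,1]$. Then $|x(s)-x(t)|^2=\frac2\pi|s-t|$, so $\mu(B(x(t),r))=\pi r^2$ exactly, for $0<t<1$ and small $r$. The distances from a point to its near neighbors are therefore distributed as for uniform data in a square.

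With $D=2$, the rescaled kernel is $e^{-2|u|}$. The integrals of its second and fourth powers are $1/2$ and $1/4$, as in the plane. Its four-cycle integral, however, is
$$\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{(1+\omega^2/4)^4}=\frac5{16},$$
whereas the plane gives $1/4$. Hence $M_2(n)\to m_2$ but $M_4(n)\to m_4+\rho^3/16$, and the spectrum distinguishes the two distributions.

More generally, $[0,1]$ with the metric $c|s-t|^{1/D}$ embeds isometrically in Hilbert space for every real $D\ge1$ [20]. So (12) can hold there with a noninteger $D$.

The last example shows that the condition in Theorem 3 is sharp.

**Example 3 (a flat but purely unrectifiable distribution).** Let $D$ be an integer, and let $1\ge\varepsilon_n\downarrow0$ with $\sum\varepsilon_n/n=\infty$. We construct $\mu$ on $\mathbb R^{D+1}$ that gives zero mass to every $D$-rectifiable set, although, for every $k$,
$$M_k(n)=\int(\lambda-1)^kd\nu_{D,\rho}+O\big(\varepsilon_n+n^{-1/(2D)}\big).\tag{13}$$

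Put $p_j=\varepsilon_{16^{Dj}}$, so that $\sum p_j=\infty$ by condensation. Lay arcs $J_1,J_2,\dots$ of lengths $p_1,p_2,\dots$ end to end around $\mathbb R/\mathbb Z$. Every point lies in infinitely many of them. Mark each 4-adic interval of length $4^{1-j}$ that meets $J_j$, and let $\phi_j$ be the indicator of the union of the second quarters of these intervals. Set $\phi=\sum_j4^{-j}\phi_j$, and let $\mu$ be the law of $(u,\phi(u_1))$ for $u\sim U[0,1)^D$.

To prove (13), we compare each walk integral with that of the cube. Passing to the graph of $\phi$ reduces the weight of an edge $uv$ by a fraction at most $2\min(1,|\phi(u_1)-\phi(v_1)|/h)$. Extend this edge to a spanning tree and integrate out the other vertices. The normalized walk integrals then differ by at most a constant times
$$h^{-D}\iint\kappa_h(u,v)\min\big(1,|\phi(u_1)-\phi(v_1)|/h\big)\,du\,dv.$$
At most $4^{j-1}p_j+2$ intervals are marked at stage $j$, so
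$$\|\phi_j(\cdot+t)-\phi_j\|_1\le4(p_j+4^{-j})\min(1,4^j|t|).$$
The double integral is therefore at most a constant times
$$\sum_j(p_j+4^{-j})\min\{4^jh,(4^jh)^{-1}\}.$$
Take $h=h_n$. The terms with $4^j<n^{1/(2D)}$ sum to $O(n^{-1/(2D)})$, and the others have $p_j+4^{-j}\le\varepsilon_n+n^{-1/(2D)}$. The moments of the cube are within $O(h_n+1/n)$ of their limits, by the same spanning tree bound applied to an edge that leaves the cube. This proves (13). By Theorem 1, $\mu$ is $D$-flat.

Suppose now that $\mu$ charges a rectifiable set. Since $\mu(B(x,r))\le\omega_Dr^D$, it charges a $C^1$ hypersurface. Take a density point $(u,\phi(u_1))$ of that hypersurface, and write the tangent hyperplane there as $a\cdot v+\beta y+c=0$, with $|a|^2+\beta^2=1$.

Let $j\to\infty$ through the indices with $u_1\in J_j$. Put $\ell=4^{-j}$, and let $Q$ be the 4-adic cube of side $4\ell$ containing $u$. The graph over $Q$ has diameter $O(\ell)$ and mass $(4\ell)^D$. Hence
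$$a\cdot v+\beta\phi(v_1)+c=o(\ell)$$
on all but a vanishing fraction of $Q$. When $v_1$ is in the first quarter of its interval, the construction gives
$$\phi(v_1+\ell)-\tfrac12\big(\phi(v_1)+\phi(v_1+2\ell)\big)\ge\ell-\ell/3.$$
Taking second differences forces $\beta=0$. Then $|a|=1$ and $a\cdot v+c=o(\ell)$ on most of $Q$, which is impossible.

Finally, the term $n^{-1/(2D)}$ in (13) can be removed. Indeed, $\sum\varepsilon_n/n=\infty$ does not by itself bound $\varepsilon_n$ below by a power of $n$, and the cube's own moments have polynomially small errors. Sharpness is therefore meant among monotone bounds with $\varepsilon_n\ge cn^{-1/(2D)}$, for which that term is absorbed. This class contains all logarithmic rates. For instance, $e_n=O((\log n)^{-\gamma})$ forces rectifiability when $\gamma>1$ and does not when $\gamma=1$.

## 4. Conclusion and future work

We have shown that the assumption behind a spectral notion of intrinsic dimension can itself be checked from the spectrum. For a given scaling exponent and limiting variance, the cube minimizes the fourth moment of the eigenvalues. Any distribution that attains this minimum is locally flat, has integer dimension, and shares the limiting eigenvalue quantiles of the cube. Three questions remain.

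First, flatness as defined here includes uniformity, and Example 1 shows that a varying density also raises the fourth moment. It would be useful to find a spectral criterion that accepts every density on a manifold, perhaps after normalizing the kernel matrix by its row sums.

Second, the number $K$ in Theorem 1(c) comes from compactness, and our statements concern expected spectra. An explicit value of $K$, together with variance bounds for the two traces, would give a finite-sample test whose guarantees do not depend on the ambient dimension. The three weights in (3) involve at most four points each, so they are natural targets for subsampling in the manner of [13].

Finally, Examples 1 and 2 show that the variance alone does not force flatness. We do not know whether the third moment can replace the fourth in Theorem 1.
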